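# Detecting temporal changes without recovering spatial clusters: minimax rates in Poisson regression with location-specific slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatiotemporal count data with many locations and few periods, the spatial clusters of the regression coefficients cannot in general be recovered. We determine what this costs for the detection of temporal changes and the estimation of common covariate effects. The model is a Poisson regression with $N$ locations and $T$ periods, in which each location has its own intercept and its own slopes on $d$ continuous covariates. For every fixed $T\ge d+2$, the minimax rate of estimation and the smallest detectable jump are
$$N^{-1/2}\exp\Big\{\Theta\Big((\log N)^{\frac{d}{T+d-1}}(\log\log N)^{\frac{T-1}{T+d-1}}\Big)\Big\}.$$
The parametric rate is attainable if and only if the number of distinct coefficient vectors stays bounded. When $T$ grows, the loss disappears at a sharp threshold. If the Shannon entropy of a location's counts exceeds $d\log\log N$, the Cramér–Rao bound is attained, and below that level even its order is unattainable. The estimators use no spatial information and take $N^{1+o(1)}$ operations.

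## 1 Introduction

Disease registries record counts for many areas over a modest number of years. Two questions are usually asked of such data: when did the risk change, and which areas respond alike to the risk factors? The questions are linked, because unmodeled differences between areas bias the estimated time effects.

Spatial differences can be found by fusing regression coefficients along a spanning tree (Li and Sang, 2019), and temporal changes by fusing consecutive time effects (Harchaoui and Lévy-Leduc, 2010). Zhang et al. (2024) combined the two penalties in a Poisson regression with covariates. Their theory keeps the number $N$ of locations fixed and lets the number $T$ of periods diverge, so that every location can be classified. Their examples have about 100 locations and 20 to 26 periods. When $N$ is much larger than $T$, classification errors are unavoidable, and it is not clear how accurately the temporal changes can still be found.

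This is an incidental parameter problem (Neyman and Scott, 1948). If only the intercepts vary, conditioning on each location's total count solves it (Andersen, 1970; Hausman et al., 1984). If slopes on continuous covariates also vary, the sufficient statistic determines the whole count vector and the conditional likelihood is constant. Martin (2018) treats such slopes as random coefficients. In discrete choice panels, the absence of exact moment conditions (Bonhomme, 2012) is known to cause zero information or a loss of identification (Johnson, 2004; Chamberlain, 2010).

Another line of work reduces the bias as $T$ grows (Hahn and Newey, 2004; Dhaene and Weidner, 2023). For instance, orthogonalization of any fixed order $k$ gives valid inference when $N=o(T^k)$ (Bonhomme et al., 2024). Beyhum et al. (2026) develop corrections of infinite order for average effects. These results do not give the optimal rate for the Poisson model at fixed $T$, or the exact point at which efficiency becomes possible.

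We answer both questions for the model of Zhang et al. (2024). At fixed $T$ the common parameters can be estimated at the rate $N^{-1/2+o(1)}$ with no assumption on the spatial pattern, and we find the order of the $o(1)$ term. The loss is present whenever the number of clusters diverges, however slowly. For growing $T$ we find an all-or-nothing transition governed by the entropy of the counts.

The mechanism is a count of dimensions. Removing $d$ slopes to accuracy $1/N$ requires orthogonality to the polynomials of degree about $\log N$ in a $d$-dimensional statistic. This imposes about $(\log N)^d$ constraints, so information survives only where more than $(\log N)^d$ count vectors are available.

Several of our tools are borrowed. The estimating function is a localized version of the projected score of Waterman and Lindsay (1996). The use of units with nearly constant covariates follows Honoré and Kyriazidou (2000) and Graham and Powell (2012). Unbiased polynomial approximation and moment matching come from functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Passing from a zero estimate to an interpolation theorem is an idea from transcendence theory (Masser, 1983), and the second-moment step in Lemma 6 is modeled on leftover hashing (Impagliazzo et al., 1989).

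Section 2 presents the model and the estimator. Section 3 states the results, Section 4 discusses them, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Statistical model

Given the covariates, the counts $y_{it}$, $i\le N$, $t\le T$, are independent Poisson variables with means
$$\mu_{it}=n_{it}\exp\big(z_{it}^\top\alpha+a_i+x_{it}^\top b_i+\eta_t\big),\qquad \eta_1=0. \tag{1}$$
Here $n_{it}$ is a known exposure, $z_{it}\in\mathbb R^q$, and $x_{it}\in\mathbb R^d$ with $d\ge1$. The local coefficient $\beta_i=(a_i,b_i)$ has dimension $p=d+1$, and locations with equal $\beta_i$ form a cluster. The common parameter is $\theta=(\alpha,\eta_2,\dots,\eta_T)$. Time $t$ is a change point if $\xi_t=\eta_t-\eta_{t-1}\ne0$.

In vector form, $\log\mu_i=\log n_i+W_i\theta+X_i\beta_i$, where $X_i$ has rows $(1,x_{it}^\top)$. Let $M_i$ be the orthogonal projection onto the complement of the column space of $X_i$. We often drop the index $i$. The sufficient statistic for the local coefficient is
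$$D(y)=\sum_t y_t,\qquad S(y)=\sum_t x_ty_t .$$
Throughout,
$$L=\log N,\qquad m=T-1,\qquad \Psi(x)=x^{d/(m+d)}(\log x)^{m/(m+d)} .$$

### 2.2 Computation algorithm

We replace conditioning on $(D,S)$ by conditioning on a coarse cell, followed by polynomial regression on $S$. The cells and the degree $R$ are chosen in one of two ways.

* **Short panels.** Put $h=e^{-\Psi(L)}$, $R=\lceil3L/\Psi(L)\rceil$ and $D_0=\lceil C_1R^{d/m}\rceil$, with $C_1$ a large constant. A location with $\max_t|x_{it}-x_{i1}|_\infty\le h$ is called a *stayer* and has the single cell $\{y:D(y)=D_0\}$. Other locations have no cell.
* **Long panels.** Put $R=\lceil L\rceil$. At every location the cells are the level sets of $(D(y),\lfloor TS(y)\rfloor)$.

On each cell, let $\Pi_\theta$ be the least squares projection onto the polynomials in $S$ of degree at most $R$, with weights
$$w_\theta(y)=\prod_t\{n_te^{(W\theta)_t}\}^{y_t}/y_t! .$$
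Let $r_\theta(y)=y-\Pi_\theta y$ on the cells and $r_\theta(y)=0$ elsewhere. The estimating function is
$$G(\theta)=\sum_{i=1}^NW_i^\top r_{i,\theta}(y_i).$$

For an initial value, take the Taylor polynomial of $\log\mu$ of degree $\lceil L^{0.9}\rceil$ about a fixed upper bound for the means. Replace each power $\mu^j$ by its unbiased estimator $y_{it}(y_{it}-1)\cdots(y_{it}-j+1)$, and call the result $l_{it}$.

**Algorithm 1.**

1. Compute $\tilde\theta=(\sum_iW_i^\top M_iW_i)^{-1}\sum_iW_i^\top M_i(l_i-\log n_i)$.
2. At each location, list the cell that contains the observed $y_i$, if there is one.
3. Starting from $\tilde\theta$, take $\lceil\log L\rceil$ Newton steps for $G(\theta)=0$, and return the result $\hat\theta$.

**Remark 1.** A cell with total count $D$ has at most $2^{D+T}$ elements. Under the conditions below, $\max_iD(y_i)=O(L/\log L)$ with probability tending to one. The algorithm then uses $N^{1+o(1)}$ arithmetic operations.

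## 3 Theoretical properties

The integers $d,q$ and a constant $B>1$ are fixed, and $N\to\infty$. We assume the following.

* **(C1)** The exposures are nonrandom and lie in $[1/B,B]$. All coordinates of $\theta$ and of the $\beta_i$ lie in $[-B,B]$.
* **(C2)** The vectors $(z_{it},x_{it})$ are independent, with a common Lipschitz density that vanishes outside $[-B,B]^{q+d}$.
* **(C3)** $p+1\le T\le(\log N)^{1/3}$.

Conditions (C1) and (C2) keep the covariates bounded and the means bounded above and below, as Zhang et al. (2024) also require. Remarks 2 and 4 explain the two limits in (C3).

As is usual for fixed effects, $\beta=(\beta_1,\dots,\beta_N)$ may be any measurable function of the covariates. Let $\mathcal B_K$ be the class of such functions with at most $K$ clusters, so that $\mathcal B_N$ is unrestricted. Under (C3), exact recovery of the clusters is impossible even over $\mathcal B_2$. Indeed, the chi-square divergence between a homogeneous map and a map with one exceptional location at a uniformly random position is at most $e^{CT}/N\to0$.

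We call two sequences $\theta,\theta'$ *indistinguishable over* $\mathcal B$ if
$$\inf_{\rm tests}\Big\{\sup_{\beta\in\mathcal B}P_{\theta,\beta}(\text{reject})+\sup_{\beta\in\mathcal B}P_{\theta',\beta}(\text{accept})\Big\}\to1 .$$
In that case no estimator has error below half their distance with probability uniformly tending to one. Positive constants $c,C$ may depend on $d,q,B$ and the covariate density. They depend on $T$ only in statements where $T$ is fixed.

Our main result gives the minimax rate for short panels.

**Theorem 1.** *Assume (C1) and (C2), and let $T\ge p+1$ be fixed.*

*(a) The short-panel estimator satisfies $|\hat\theta-\theta|\le N^{-1/2}e^{C\Psi(L)}$ with probability tending to one, uniformly in $\theta$ and $\beta\in\mathcal B_N$.*

*(b) Any $\theta,\theta'$ with $|\theta-\theta'|\le N^{-1/2}e^{c\Psi(L)}$ are indistinguishable over $\mathcal B_N$.*

For example, with one slope and three periods the rate is $N^{-1/2}\exp\{\Theta((\log N)^{1/3}(\log\log N)^{2/3})\}$. The extra factor is larger than every power of $\log N$ and smaller than every power of $N$.

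**Remark 2.** The condition $T\ge p+1$ is necessary for a rate $N^{-1/2+o(1)}$. If $2\le T\le p$, the smallest singular value of $X_i$ exceeds $C\delta$ except with probability $O(\delta)$. When it does, a shift of size $\delta$ in $\theta$ can be absorbed exactly into $\beta_i$. The total squared Hellinger distance is therefore $O(N\delta^3)$, and no rate faster than $N^{-1/3}$ is possible.

The next theorem shows how much a cluster assumption helps.

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(a) For fixed $K$, some estimator has error $O_P(N^{-1/2})$ uniformly in $\theta$ and $\beta\in\mathcal B_K$.*

*(b) Let $K\to\infty$ and $L_K=\min(L,K^{1/p})$. Any $\theta,\theta'$ with $|\theta-\theta'|\le N^{-1/2}e^{c\Psi(L_K)}$ are indistinguishable over $\mathcal B_K$.*

*(c) Let the locations be the vertices of a connected graph of bounded degree, and fix $\gamma>0$. Theorem 1(b) holds, with $c$ depending on $\gamma$, over the class of $\beta$ that are constant on each of at most $N^{1/2+\gamma}$ connected pieces.*

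Thus $(\log N)^p$ clusters are already as costly as arbitrary heterogeneity.

Now let $T$ vary. Write $\Sigma_i=\operatorname{diag}(\mu_i)$ and
$$\Omega_i=\Sigma_i-\Sigma_iX_i(X_i^\top\Sigma_iX_i)^{-1}X_i^\top\Sigma_i,\qquad \mathcal I=\sum_iW_i^\top\Omega_iW_i .$$
Then $\mathcal I^{-1}$ is the Cramér–Rao bound for $\theta$ in model (1). For a direction $e=(e_\alpha,e_2,\dots,e_T)$, put $e_1=0$, $\bar e=T^{-1}\sum_te_t$ and
$$\|e\|_*^2=T|e_\alpha|^2+\sum_t(e_t-\bar e)^2 .$$
By Lemma 1, $e^\top\mathcal Ie\asymp N\|e\|_*^2$. Finally, let
$$H_i=\sum_{t=1}^T\operatorname{Ent}\{\mathrm{Poisson}(\mu_{it})\}$$
be the Shannon entropy of $y_i$ given the covariates, in natural units.

**Theorem 3.** *Assume (C1)–(C3), and fix $\kappa\in(0,1)$.*

*(a) Suppose that all but $o_P(N)$ locations satisfy $H_i\ge(1+\kappa)d\log\log N$. Then, for any nonrandom vectors $\varphi\neq0$, the long-panel estimator satisfies*
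$$\varphi^\top(\hat\theta-\theta)\big/(\varphi^\top\mathcal I^{-1}\varphi)^{1/2}\ \Rightarrow\ N(0,1).$$

*(b) Let the $\beta_i^0$ be nonrandom points in a fixed compact subset of $(-B,B)^p$. Suppose that under $(\theta,\beta^0)$ all but $o_P(N)$ locations satisfy $H_i\le(1-\kappa)d\log\log N$. Then there is $A_N\to\infty$ such that every $\theta'$ with $\|\theta'-\theta\|_*\le A_NN^{-1/2}$ is indistinguishable from $\theta$ over $\mathcal B_N$.*

**Remark 3.** Take $n_{it}=n$, a fixed $\alpha$, and $\eta=0$. Let $H_*$ be the minimum over $(a,b)\in[-B,B]^p$ of $E\operatorname{Ent}\{\mathrm{Poisson}(ne^{z^\top\alpha+a+x^\top b})\}$. By the uniform law of large numbers, Theorem 3 places the transition at
$$T_*=d\log\log N/H_* .$$
For $T\ge(1+\kappa)T_*$ the estimator is efficient for every spatial pattern. For $T\le(1-\kappa)T_*$, alternatives that are a diverging number of standard errors away cannot be detected.

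For the change points, put $\bar\mu_t=\sum_i\mu_{it}$ and $\sigma_t^2=1/\bar\mu_t+1/\bar\mu_{t-1}$. Define $\hat\sigma_t$ in the same way from the observed totals $\sum_iy_{it}$.

**Corollary 1.** *(a) For fixed $T\ge p+1$, let $\lambda=2N^{-1/2}e^{C\Psi(L)}$. If every nonzero $|\xi_t|$ exceeds $2\lambda$, then $\{t:|\hat\xi_t|>\lambda\}$ equals the set of change points with probability tending to one. A jump of size $N^{-1/2}e^{c\Psi(L)}$ cannot be detected, even at a known time.*

*(b) Under the conditions of Theorem 3(a), $(\hat\xi_t-\xi_t)/\hat\sigma_t\Rightarrow N(0,1)$. If every nonzero $|\xi_t|$ exceeds $5\sigma_t\sqrt{\log T}$, then $\{t:|\hat\xi_t|>2\hat\sigma_t\sqrt{\log T}\}$ equals the set of change points with probability tending to one.*

**Remark 4.** The variance $\sigma_t^2$ is that of an oracle who knows $\alpha$ and all the $\beta_i$ up to a common intercept. Above the threshold, ignorance of the clusters therefore costs nothing to first order. For panels longer than (C3) allows, the normal limit in (b) is obtained by estimating $\xi_t$ from a window of $\lfloor(\log N)^{1/3}\rfloor$ periods containing $t-1$ and $t$. The entropy condition is automatic on such a window.

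## 4 Conclusion and discussions

Temporal changes in model (1) can be found at almost the parametric rate when the spatial clusters cannot be recovered. With a fixed number of periods, the price of heterogeneous slopes is the factor $\exp\{\Theta(\Psi(\log N))\}$. The price vanishes when the entropy per location passes $d\log\log N$, long before exact cluster recovery becomes possible.

The results are asymptotic and use the Poisson law exactly. The short-panel estimator relies on rare locations, and we make no claim about its accuracy at the sample sizes of current registries. The constants $c$ and $C$ in Theorem 1 are not matched. We also leave open the rate on a lattice when the number of connected clusters diverges but is at most $\sqrt N$.

## Appendix A. Lemmas

Expectations over counts are conditional on the covariates unless stated otherwise. We use five classical facts. Their constants depend only on the dimension, and in (F4) also on the cube.

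* **(F1)** Let $P\ne0$ be a polynomial of degree at most $R$ on $\mathbb R^d$, and let $\rho\le\tau/R$. In any ball of radius $\tau$, the points within $\rho$ of $\{P=0\}$ have volume at most $CR\rho\tau^{d-1}$ (Wongkew, 1993).
* **(F2)** A convex body in $\mathbb R^m$ without integer points satisfies $\max\mathbf j^\top x-\min\mathbf j^\top x\le C$ over the body, for some nonzero $\mathbf j\in\mathbb Z^m$. This is Khinchine's flatness theorem (see Kannan and Lovász, 1988).
* **(F3)** A system of at most $n/2$ homogeneous linear equations in $n$ unknowns, with integer coefficients bounded by $A\ge1$, has a nonzero integer solution bounded by $nA$. This is Siegel's lemma (see Bombieri and Gubler, 2006).
* **(F4)** On a fixed cube, a nonzero polynomial $Q$ of degree at most $n$ satisfies $\operatorname{vol}\{|Q|\le t\sup|Q|\}\le Ct^{1/n}$ (Brudnyi and Ganzburg, 1973).
* **(F5)** A 1-Lipschitz function on $[-1,1]^d$ is uniformly within $C/R$ of a polynomial of degree $R$. This is Jackson's theorem (see Newman and Shapiro, 1964).

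We also use that the absolute coefficients of a polynomial of degree $n\ge1$ sum to at most $C^n$ times its supremum on the cube with sides $[-1,1]$.

### A.1 The initial estimator

**Lemma 1.** *Always $|W_ie-\bar e\mathbf 1|\le C\|e\|_*$. With probability tending to one, $\sum_i|M_iW_ie|^2\ge cN\|e\|_*^2$ for all $e$, and $|\tilde\theta-\theta|\le e^{-cL^{0.9}}$.*

*Proof.* The first claim is immediate. Restrict $We$ and $X$ to a set $A$ of $p+1$ periods. The distance from $(We)_A$ to the column space of $X_A$ is almost surely positive unless $e_\alpha=0$ and $e_t$ is constant on $A$. Its mean square over the covariates is therefore at least $c\{|e_\alpha|^2+\sum_{t,t'\in A}(e_t-e_{t'})^2\}$.

Sum over $\lfloor T/(p+1)\rfloor$ disjoint sets $A$, and average over their choice. This gives $E|MWe|^2\ge c\|e\|_*^2$. Since $\|e\|_*^2\ge c|e|^2/T$, Chebyshev's inequality for the entries of $\sum_iW_i^\top M_iW_i$ proves the second claim.

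With $k=\lceil L^{0.9}\rceil$, the variable $l_{it}$ has bias $O(e^{-ck})$ and second moment at most $(Ck)^{2k}=N^{o(1)}$. As $M_iX_i=0$, the error of $\tilde\theta$ is at most $T^C(e^{-ck}+N^{-1/3})$ with probability tending to one. ∎

### A.2 The estimating equation

Let $P$ be the true law of $y$ at a location. Let $\bar P$ agree with $P$ off the cells, give each cell the same mass as $P$, and be proportional to $w_\theta$ within cells. On the cells, $\Pi=\Pi_\theta$ is an orthogonal projection in $L^2(\bar P)$.

On each cell, $\Lambda=dP/d\bar P$ is proportional to $e^{b^\top S}$, and $S$ has diameter at most $\varepsilon$. Here $\varepsilon=ChD_0$ for short panels and $\varepsilon=C/T$ for long ones. In both cases $(C\varepsilon)^R/R!\le N^{-2}$ for large $N$. Hence
$$\Lambda=e^{O(\varepsilon)},\quad\text{and on each cell $\Lambda$ is within $N^{-2}$ of a polynomial in $S$ of degree $R-1$.} \tag{2}$$
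Put $\Gamma=\exp(L^{6/7})$, $r=r_\theta$ and $J=\sum_iW_i^\top E[r_iy_i^\top]W_i$.

**Lemma 2.** *We have $E|r|^3\le\Gamma$, and $Er$ and $E[r(X^\top y)^\top]$ are $O(\Gamma N^{-2})$. If $\|J^{-1}\|\le\Gamma/N$ with probability tending to one, then with probability tending to one*
$$|\hat\theta-\theta-J^{-1}G(\theta)|\le N^{-3/4}.$$

*Proof.* Let dots denote derivatives in a unit direction $e$, and let $u=We$. Differentiating the normal equations gives
$$\dot r=-\Pi\{(u^\top y)r\},\qquad \ddot r=-\Pi\{(u^\top y)^2r+2(u^\top y)\dot r\}.$$
On a cell with total $D$, the $L^2$ norms of $r,\dot r,\ddot r$ under the normalized weights are thus at most $C(1+D)^3$. Each normalized weight is at least $(CT)^{-D}$, so these functions are bounded pointwise by $C(1+D)^3(CT)^{D/2}$. This holds uniformly within distance one of $\theta$. The bound has third moment at most $\exp(CT^{5/2})\le\Gamma$.

On each cell, $r$ is orthogonal to the polynomials of degree $R$, and $X^\top y$ is affine in $S$. So (2) gives the two bias bounds. It also gives
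$$E\dot r=-\bar E[(\Pi\Lambda)(u^\top y)r]=-E[(u^\top y)r]+O(\Gamma N^{-2}).$$
By the inequalities of Chebyshev and Markov, with probability tending to one,
$$|G(\theta)|+\|\nabla G(\theta)+J\|\le\Gamma^2\sqrt N,\qquad \sup_{|\theta'-\theta|\le1}\|\nabla^2G(\theta')\|\le\Gamma^2N .$$
A Newton step then sends an error $\Delta$ with $|\Delta|\le\Gamma^{-4}$ to
$$J^{-1}G(\theta)+O\{\Gamma^C(|\Delta|^2+N^{-1})\}.$$
By Lemma 1, the initial error satisfies $\Gamma^C|\Delta|\le e^{-cL^{0.9}}$. After $\lceil\log L\rceil-1$ steps the error is at most $\Gamma^CN^{-1/2}$, and the last step gives the claim. ∎

### A.3 Polynomials on projected lattice points

In Lemmas 3 and 4, $m>d$ is fixed and $\tilde X\in\mathbb R^{m\times d}$ has a bounded density with bounded support. Let $\Delta_D=\{\mathbf j\in\mathbb Z_{\ge0}^m:\sum_tj_t\le D\}$.

**Lemma 3.** *There is $C_1$ such that, for $R\ge1$ and $D\ge C_1R^{d/m}$, the following holds with probability at least $1/2$. For every polynomial $P$ of degree at most $R$:*

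*(a) if $P\neq0$, then $P(\tilde X^\top\mathbf j)\ne0$ for some $\mathbf j\in\Delta_D$;*

*(b) $\max_{\mathbf j\in\Delta_D}|v^\top\mathbf j-P(\tilde X^\top\mathbf j)|\ge\operatorname{dist}(v,\operatorname{col}\tilde X)$ for every $v\in\mathbb R^m$.*

*Proof.* Let $V=\operatorname{col}\tilde X$. A polynomial in $\tilde X^\top\mathbf j$ is a polynomial in the projection of $\mathbf j$ on $V$. The convex hull of $\Delta_D$ contains a ball with some center $o$ and radius $8\tau$, where $\tau=cD$. Put $\rho=c_1\tau/R$, with $c_1$ so small that the volume in (F1) is less than that of a ball of radius $\tau$. Let $\mathcal K$ be the product of the $\rho$-ball of $V$ and the $\tau$-ball of $V^\perp$.

Suppose some translate of $\mathcal K$ misses $\mathbb Z^m$. By (F2), there is a nonzero $\mathbf j\in\mathbb Z^m$ with $|\mathbf j|\le C/\rho$ and $\operatorname{dist}(\mathbf j,V)\le C/\tau$. The law of $\tilde X$ is dominated by a multiple of the standard Gaussian law, under which $V$ is uniformly distributed. So this event has probability at most
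$$C\sum_{0<|\mathbf j|\le C/\rho}(\tau|\mathbf j|)^{d-m}\le C\tau^{d-m}\rho^{-d}\le CR^d/D^m\le\tfrac12$$
when $C_1$ is large. We may also assume $2\tau\ge1$.

Off this event, every point of $V$ within $\tau$ of the projection of $o$ is within $\rho$ of the projection of a point of $\Delta_D$. By (F1) and the choice of $c_1$, this proves (a).

For (b), it suffices to take a unit vector $v\perp V$. For $x\in V$ with $|x|\le\tau$, the sets $o+x\pm3\tau v+\mathcal K$ contain points $\mathbf j^\pm\in\Delta_D$, and $\pm v^\top(\mathbf j^\pm-o)\ge2\tau$. If the maximum in (b) were below $2\tau$, the polynomial $P-v^\top o$ would change sign within $\rho$ of the projection of every such $o+x$. This again contradicts (F1). ∎

**Lemma 4.** *Let $R$ be large, $D=\lfloor cR^{d/m}\rfloor$ and $\ell\ge\log R$. With probability at least $1-Ce^{-\ell}$, every function $s:\{0,\dots,D\}^m\to[-1,1]$ has the form $s(\mathbf j)=F(\tilde X^\top\mathbf j)$. Here $F$ is a polynomial of degree at most $2dR$ whose absolute coefficients sum to at most $e^{CR\ell}$.*

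*Proof.* Let $D'=\lceil C_1(dR)^{d/m}\rceil$. Call a point of the box $\{0,\dots,D'\}^m$ *outer* if some coordinate lies outside $[D,D'-D]$. For small $c$ there are at most $2^{-md-1}R^d$ outer points.

Consider integer polynomials $P(U,\lambda)$, for $U\in\mathbb R^{m\times d}$ and $\lambda\in\mathbb R^d$, of degree below $R$ in each variable. They have $R^{md+d}$ coefficients. Put $Q_{\mathbf j}(U)=P(U,U^\top\mathbf j)$. The identity $Q_{\mathbf j}\equiv0$ amounts to at most $(2R)^{md}$ linear equations, with integer coefficients bounded by $(mD')^{dR}$. By (F3), there is $P\ne0$, with coefficients bounded by $e^{CR\log R}$, such that $Q_{\mathbf j}\equiv0$ for every outer $\mathbf j$.

Lemma 3(a), with degree $dR$, holds on a set of $U$ of positive measure. That set contains a $U$ with $P(U,\cdot)\ne0$. Hence $Q_{\mathbf j}\not\equiv0$ for some $\mathbf j$ in the box. Let $\mathbf j_0$ be the lexicographically first such point. It is not outer.

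Write $Q=Q_{\mathbf j_0}$ and define
$$F_0(\lambda)=P(\tilde X,\tilde X^\top\mathbf j_0+\lambda)\,P(\tilde X,\tilde X^\top\mathbf j_0-\lambda)\big/Q(\tilde X)^2 .$$
For nonzero $\mathbf j\in\{-D,\dots,D\}^m$, both points $\mathbf j_0\pm\mathbf j$ lie in the box and one of them precedes $\mathbf j_0$. Thus $F_0(\tilde X^\top\mathbf j)=0$, while $F_0(0)=1$. So
$$F(\lambda)=\sum_{\mathbf j}s(\mathbf j)F_0(\lambda-\tilde X^\top\mathbf j)$$
interpolates $s$, and its absolute coefficients sum to at most $e^{CR\log R}/Q(\tilde X)^2$.

Finally, $Q$ is a nonzero integer polynomial of degree at most $CR$. Its supremum on a fixed cube containing $[-1,1]^{md}$ and the support of $\tilde X$ is therefore at least $C^{-R}$. By (F4), $|Q(\tilde X)|\ge e^{-CR\ell}$ except with probability $Ce^{-\ell}$. ∎

### A.4 Hiding a change in the local coefficients

Fix a location with its covariates, and fix $\beta^0\in[-B+w,B-w]^p$ for a constant $w\in(0,1)$. Let $\theta'=\theta+e$ with $\|e\|_*\le\delta\le w/2$. Put $u=We-\bar e\mathbf 1$ and $s(y)=u^\top(y-\mu)$. The means $\mu$ and the expectations below are taken at $(\theta,\beta^0)$, and $d_H$ is the Hellinger distance.

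**Lemma 5.** *Let $k\ge C_2T$ be an integer, with $C_2$ a large constant. Let $F(y)=F_{D(y)}(S(y))$, where $F_j=0$ for $j>k$, and each other $F_j$ is a polynomial of degree at most $k$ whose derivatives of all orders at zero are bounded by $\delta e^k$. Then there are priors $\pi,\pi'$ on $[-B,B]^p$ with*
$$d_H^2\Big(\int P_{\theta,\beta}\,d\pi,\int P_{\theta',\beta}\,d\pi'\Big)\le C\{E(s-F)^2+\delta^2e^{-k}+\delta^3C^k\}. \tag{3}$$
*Each prior is supported on a set of at most $Ck^p$ points that does not depend on the covariates or on $F$. They give mass at least $1-\delta C^k$ to $\beta^0$ and to $\beta^0-(\bar e,0)$, respectively.*

*Proof.* Write $\beta=\beta^0+(\log\zeta,b)$. Let $p_\beta$ be the probability function at $(\theta,\beta)$, and $p_0=p_{\beta^0}$. Then
$$p_\beta(y)/p_0(y)=\zeta^De^{b^\top S}/Z(\beta),\qquad Z(\beta)=e^{O(T)} .$$
Take $k+1$ equally spaced values of $\zeta$ in $[1,1+w/2]$. For each coordinate of $b$, take $k'+1$ equally spaced values in $[0,w/2]$, where $k'=C_3k$. Lagrange interpolation gives a signed measure $\tilde\nu$ on this grid with
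$$\int\zeta^jb^\iota\,d\tilde\nu=\partial^\iota F_j(0),\qquad 0\le j\le k,\quad\iota\in\{0,\dots,k'\}^d .$$
A Lagrange basis polynomial on $n+1$ such nodes has absolute coefficient sum at most $C^n$. So $\|\tilde\nu\|\le\delta C_0^{k+k'}$ in total variation, with $C_0$ independent of $C_3$.

Let $\tilde F(y)=\int\zeta^De^{b^\top S}d\tilde\nu$. For $D\le k$, Taylor's formula gives
$$|\tilde F-F|\le\|\tilde\nu\|\,2^k\sum_{j>k'}(Ck)^j/j!\le\delta e^{-k}$$
once $C_3$ is large. Fix such a $C_3$. For $D>k$ we have $|\tilde F|\le\|\tilde\nu\|C^D$, and $E[C^{2D};D>k]\le(CT/k)^k$. So $E(\tilde F-F)^2\le2\delta^2e^{-2k}$ once $C_2$ is large.

Put $d\nu=Z\,d\tilde\nu$, so that $\int p_\beta\,d\nu=p_0\tilde F$ and $\|\nu\|\le\delta C^k$. Let $p'_\beta$ be obtained from $p_\beta$ by adding $u$ to the log means. It is the probability function at $(\theta',\beta-(\bar e,0))$. Using the Jordan decomposition of $\nu$, set
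$$Q=p_0+\int p_\beta\,d\nu_+,\qquad Q'=p_0'+\int p'_\beta\,d\nu_-,\qquad Q''=p'_0+\int p_\beta\,d\nu_- .$$
By convexity, $d_H^2(Q',Q'')\le C\delta^2\|\nu\|$. Since $Q\ge p_0$,
$$d_H^2(Q,Q'')\le E(p'_0/p_0-1-\tilde F)^2 .$$
As $|u|\le C\delta$, the Poisson generating function gives $E(p'_0/p_0-1-s)^2\le C\delta^4$. These bounds give (3) for $Q$ and $Q'$. Both have mass at least one, so normalizing them does not increase $d_H$. ∎

We apply Lemma 5 with independent priors at the $N$ locations. If the right sides of (3), summed over locations and averaged over the covariates, tend to zero, the two mixtures merge in total variation. Each prior is a random choice of a function $\beta$ of the covariates, so $\theta$ and $\theta'$ are then indistinguishable. The choice $F=0$ is always allowed and gives $E(s-F)^2\le C\delta^2$.

### A.5 Locations with high entropy

Use the long-panel cells. Let $\mathcal U$ be the space of square integrable functions of $y$ that are polynomials in $S$ of degree at most $R$ on each cell.

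**Lemma 6.** *Let $T\to\infty$. There is $\epsilon_T\to0$ such that, for each $\theta$, the covariates of a location have the following property with probability at least $1-\epsilon_T$. For every $\beta$ with entropy at least $(1+\kappa)d\log L$, every $s=v^\top(y-\mu)$ with $X^\top\Sigma v=0$, and every $F\in\mathcal U$,*
$$|E[sF]|\le\epsilon_T(Es^2)^{1/2}(EF^2)^{1/2}.$$

*Proof.* Normalize $Es^2=EF^2=1$. Then $|v|\le C$ and $Es^4\le C$. The entropy is at least $H_0=\max\{(1+\kappa)d\log L,\,cT\}$. Define $\kappa'$ by $(1-3\kappa')(1+\kappa)=1$, and set
$$H'=(1-\kappa')H_0,\qquad\rho=e^{-(1-2\kappa')H_0/d},\qquad\sigma=e^{-c_1T}.$$
Then
$$R\rho\le2e^{-cT},\qquad\rho^{-d}e^{-H'}\le e^{-cT}. \tag{4}$$
We take $c_1$ small enough that $\rho\le\sigma$ and that the factors $\sigma^{-d}$ in Steps 2 and 3 are absorbed.

Let $U$ be uniform on $[-\frac12,\frac12]^d$ and independent of $y$. For a function $g$ of $y$, let $g^\rho$ be the density on $\mathbb Z\times\mathbb R^d$ of the measure $A\mapsto E[g;(D,S+\rho U)\in A]$. Define $g^\sigma$ likewise.

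*Step 1: the two smoothings agree.* We show that, with probability at least $1-e^{-cT}$, simultaneously for all $\beta$ satisfying the entropy condition,
$$\|g^\rho-g^\sigma\|_1\le e^{-cT}\qquad\text{for }g\in\{1,y_1,\dots,y_T\}. \tag{5}$$
The variable $-\log p_\beta(y)$ is a sum of $T$ independent nonnegative terms with bounded second moments. Its mean is at least $H_0$, so it is below $H'$ with probability at most $e^{-cT}$. We may therefore replace $p_\beta$ by
$$\tilde p(y)=\min\{p_\beta(y),e^{-H'}\}\,1\{D\le CT\}$$
at a cost $e^{-cT}$ in (5).

Fix any $\beta$ in the box. Let $\chi$ be the self-convolution of the difference between the densities of $\rho U$ and $\sigma U$. It has integral zero, $L^1$ norm at most 4, and support in $[-\sigma,\sigma]^d$, and $\chi(0)\le4\rho^{-d}$. After the replacement,
$$\|g^\rho-g^\sigma\|_2^2=\sum_{D(y)=D(y')}\tilde p(y)\tilde p(y')g(y)g(y')\,\chi\{S(y)-S(y')\}.$$
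The diagonal contributes at most $T^C\rho^{-d}e^{-H'}$.

For an off-diagonal term, choose $t$ with $y_t\ne y'_t$ and integrate over $x_t$. The product of the covariate density and $\tilde p(y)\tilde p(y')$ is Lipschitz in $x_t$, with constant at most
$$\frac{C^{1+y_t+y_t'}}{y_t!\,y_t'!}\prod_{t'\ne t}P(y_{t'})P(y'_{t'}).$$
Because $\chi$ has integral zero, the integral is at most $C\sigma$ times this constant. Summing over $t,y,y'$, the off-diagonal part has mean at most $T^C\sigma$ over the covariates.

The support of $g^\rho-g^\sigma$ has measure at most $T^C$, so its $L^1$ norm has mean at most $e^{-cT}$. Apply Markov's inequality on a net of values of $\beta$ with mesh $e^{-c_2T}$, where $c_2$ is small. The map $\beta\mapsto\tilde p$ is $CT$-Lipschitz in $\ell^1$, so (5) follows. By linearity, $\|s^\rho-s^\sigma\|_1\to0$.

*Step 2: $\|s^\sigma\|_1\to0$.* Let $X_t=(1,x_t^\top)^\top$ and $\omega=(\omega_0,\omega')\in[-\pi,\pi]\times\mathbb R^d$. The Fourier transform of $s^\sigma$ is
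$$E[e^{\mathrm i\sigma\omega'^\top U}]\ \phi(\omega)\sum_tv_t\mu_t(e^{\mathrm i\omega^\top X_t}-1),\qquad |\phi(\omega)|^2\le\exp\Big\{-c\sum_t(1-\cos\omega^\top X_t)\Big\},$$
where $\phi$ is the characteristic function of $(D,S)$. The bound on $\phi$ does not involve $\beta$.

With probability tending to one, $X^\top X\succeq cTI$. Then $|\phi|^2\le e^{-cT|\omega|^2}$ for $|\omega|\le c_3$, where $c_3$ is a small constant. Since $\sum_tv_t\mu_tX_t=0$, the sum over $t$ is at most $C\sqrt T|\omega|^2$. These frequencies contribute at most $CT^{-1-p/2}$ to $\|s^\sigma\|_2^2$.

By continuity and the Riemann–Lebesgue lemma, $\sup_{|\omega|>c_3}E\cos(\omega^\top X_t)<1$. The contribution of the other frequencies is thus bounded, for all $\beta$ and $v$, by a function of the covariates with mean at most $CT\sigma^{-d}e^{-cT}$. So $\|s^\sigma\|_2^2\le CT^{-1-p/2}$ with probability tending to one.

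Apply the Cauchy–Schwarz inequality inside and outside the ball of radius $A\sqrt T$ about $E(D,S)$. This gives $\|s^\sigma\|_1\le CA^{p/2}T^{-1/2}+C/A$, which tends to zero if $A\to\infty$ slowly.

*Step 3: level sets.* Extend $F$ polynomially to the cubes that define the cells, with $F=0$ on cubes that contain no value of $S$. Fix a level $\tau$. Suppose that $D\le CT$, and that $1\{F>\tau\}$ differs at $(D,S)$ and $(D,S+\rho U)$. Then the second point lies within $C\rho$ of a face of a cube, or of the zero set of that cube's nonzero polynomial $F-\tau$.

By (F1), such points fill a set of measure at most $T^CR\rho$. The density $1^\sigma$ is at most $\sigma^{-d}$. By (4) and (5), the two indicators therefore differ with probability at most $e^{-cT}$. Consequently
$$|E[s;F>\tau]|\le\|s^\rho\|_1+e^{-cT}\le\epsilon'_T,\qquad\epsilon_T'\to0 .$$
Hölder's inequality and $Es=0$ also give $|E[s;F>\tau]|\le C|\tau|^{-3/2}$. Hence
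$$|E[sF]|=\Big|\int_{\mathbb R}E[s;F>\tau]\,d\tau\Big|\le C(\epsilon'_T)^{1/3}.\qquad∎$$

## Appendix B. Theorems

### B.1 Proof of Theorem 1

Let $\tilde X$ have rows $(x_t-x_1)^\top$, $t=2,\dots,T$. Given $D$, identify $y$ with $\mathbf j=(y_2,\dots,y_T)\in\Delta_D$. Then $S=Dx_1+\tilde X^\top\mathbf j$. The function $\Psi$ is chosen so that
$$R\asymp x/\Psi(x)\ \text{ and }\ D\asymp R^{d/m}\quad\text{imply}\quad D\log D\asymp\Psi(x). \tag{6}$$

*Step 1: upper bound.* A location is a stayer with probability of order $h^{md}$. Given this event, $(z_1,\dots,z_T,\tilde X/h)$ has a bounded density on a bounded set. Call a stayer *good* if the conclusion of Lemma 3 holds for $\tilde X/h$, $R$ and $D_0$. This has conditional probability at least $1/2$.

Every point of the cell has $\bar P$-probability at least $C^{-D_0}/D_0!$, and the cell has probability at most $C^{D_0}/D_0!$. At a good stayer, Lemma 3(b) gives
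$$\bar E(v^\top r)^2\ge C^{-D_0}|Mv|^2/D_0!\qquad\text{for all }v\in\mathbb R^T.$$
At every stayer, (2) gives $E[ry^\top]=\bar E[rr^\top]+O(hC^{D_0}/D_0!)$.

For each unit vector $e$, $|MWe|^2$ is positive for almost every $(z,\tilde X/h)$. Its integral against any measure with mass at least $1/2$ and density at most $C$ on the bounded set is therefore bounded below. By compactness, the bound is uniform in $e$. Since $Nh^{md}\to\infty$, with probability tending to one, for all unit $e$,
$$e^\top Je\ge\frac{Nh^{md}}{D_0!}\big(C^{-D_0}-hC^{D_0}\big)\ge Ne^{-C\Psi(L)} .$$
The last step uses (6), which also gives $D_0=o(\Psi(L))$.

Since $\Psi(L)=o(\sqrt L)$, Lemma 2 applies. Finally $E|r|^2\le C\,ED^2\le C$, so $G(\theta)=O_P(\sqrt N)$. This proves (a).

*Step 2: lower bound.* For use in Theorem 2, let $x\to\infty$ with $x\le L$, and fix $\gamma\in(0,1/4]$. Take $\beta^0=0$ at every location, and set
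$$k=\lfloor c_1x\rfloor,\qquad\ell=\Psi(x),\qquad R=\lfloor c_2x/\Psi(x)\rfloor,\qquad D_1=\lfloor cR^{d/m}\rfloor .$$
Choose $c_1$ so small that the factor $C^k$ in Lemma 5 is at most $N^{\gamma/2}$.

On the event of Lemma 4, interpolate $s$ exactly for each total $D\le D_1$, and put $F_D=0$ for $D>D_1$. As polynomials in $S$, the interpolants have derivatives at zero bounded by $\delta e^{CR\ell}$. This is at most $\delta e^k$ for small $c_2$. By (6),
$$E(s-F)^2=E[s^2;D>D_1]\le C\delta^2P(D>D_1)^{1/2}\le C\delta^2e^{-c\Psi(x)} .$$
Off that event, take $F=0$.

The sum of the bounds (3), averaged over the covariates, is at most
$$CN\{\delta^2e^{-c_3\Psi(x)}+\delta^3N^{\gamma/2}\}$$
for some $c_3>0$. It tends to zero for $\delta=CN^{-1/2}e^{c_3\Psi(x)/4}$. Taking $x=L$ proves (b). ∎

### B.2 Proof of Theorem 2

(a) Let $\vartheta=(\theta',b_1',\dots,b_K')$ range over the parameter box. Put $\zeta_{it}=\mu_{it}/\mu_{i1}$, and let $\zeta_{itj}(\vartheta)$ be the value of this ratio at $(\theta',b'_j)$. Let $I_{it,\vartheta}$ be the Hermite interpolant of the logarithm with double nodes $\zeta_{it1},\dots,\zeta_{itK}$. Define
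$$w_i=\mu_{i1}^{2K},\qquad\Phi_{it}=w_i\prod_{j\le K}(\zeta_{it}-\zeta_{itj})^2,\qquad f_{it}=w_i\{I_{it,\vartheta}(\zeta_{it})-\log(n_{it}/n_{i1})\}.$$
The interpolation error formula gives $M_if_i=w_iM_iW_i\theta+O(\sum_t\Phi_{it})$.

These three quantities are polynomials of degree $2K$ in $\mu_i$. Falling factorials give unbiased estimators $\hat w_i,\hat\Phi_{it},\hat f_{it}$ with bounded variances. Their coefficients are smooth in $\vartheta$ with uniformly bounded derivatives. By the Sobolev inequality, their centered sums over $i$, with any bounded weights determined by the covariates, are $O_P(\sqrt N)$ uniformly in $\vartheta$.

Let $\hat\vartheta$ minimize $\sum_{i,t}\hat\Phi_{it}$. Each $\Phi_{it}$ is nonnegative and vanishes at the true parameters, so $\sum_{i,t}\Phi_{it}(\hat\vartheta)=O_P(\sqrt N)$. Since $w_i\ge c$, Lemma 1 gives
$$\Big(\sum_i\hat w_iW_i^\top M_iW_i\Big)^{-1}\sum_iW_i^\top M_i\hat f_i(\hat\vartheta)=\theta+O_P(N^{-1/2}).$$

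(b) Use Step 2 of Section B.1 with $x=L_K$. Under each hypothesis, all locations share one support of at most $Ck^p$ points. This is at most $K$ when $c_1$ is small.

(c) We may assume $\gamma\le1/4$. Use the same step with $x=L$. Under either prior, the expected number of locations that differ from the common base value is at most $N\delta N^{\gamma/2}=o(N^{1/2+\gamma})$. Deleting $n\ge1$ vertices from a connected graph of bounded degree leaves $O(n)$ components. So both priors lie in the stated class with probability tending to one. On the remaining event, replace $\beta$ by the base value. ∎

### B.3 Proof of Theorem 3

Note that $cT\le H_i\le CT$. Thus $T\to\infty$ in (a), and $T\le C\log L$ in (b).

*Step 1: above the threshold.* Let
$$\psi=y-\mu-\Sigma X(X^\top\Sigma X)^{-1}X^\top(y-\mu),$$
which has covariance $\Omega$. Since $y-\psi$ is affine in $(D,S)$, we have $r=\psi-\Pi\psi$.

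Every $s=v^\top\psi$ has the form required in Lemma 6. By (2), $E(\Pi s)^2\le CEs^2$ at all locations. At a location where Lemma 6 applies and the entropy condition holds,
$$\bar E(\Pi s)^2=\bar E[s\,\Pi s]\le(\epsilon_T+C/T)(Es^2)^{1/2}\{E(\Pi s)^2\}^{1/2},$$
so $E(\Pi s)^2=o(1)Es^2$. This covers all but $o_P(N)$ locations.

By Lemma 1, $e^\top W_i^\top\Omega_iW_ie\le C\|e\|_*^2$ and $e^\top\mathcal Ie\ge cN\|e\|_*^2$. Hence, uniformly in $e$,
$$\sum_iE(e^\top W_i^\top\Pi\psi_i)^2=o_P(1)\,e^\top\mathcal Ie .$$
By Lemma 2, $E[ry^\top]$ differs from $E[r\psi^\top]$ by a negligible amount. More precisely, $y-\psi$ is cellwise affine with $L^2$ norm at most $CT$, so (2) bounds the difference by $O(\Gamma N^{-2})$. It follows that $\mathcal I^{-1/2}J\mathcal I^{-1/2}$ and $\mathcal I^{-1/2}\operatorname{Cov}\{G(\theta)\}\mathcal I^{-1/2}$ both tend to the identity in operator norm, in probability.

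Thus the expansion of Lemma 2 holds. Normalize $\varphi^\top\mathcal I^{-1}\varphi=1$. The remainder then contributes at most $T^CN^{-1/4}$. The main term $\varphi^\top J^{-1}G(\theta)$ is a sum of independent variables. It has mean $o(1/N)$ and variance $1+o_P(1)$, and its third absolute moments sum to $N^{-1/2+o(1)}$. The Berry–Esseen theorem proves (a).

*Step 2: below the threshold.* Set
$$H'=(1-\tfrac\kappa2)d\log L,\quad\rho=L^{-1+\kappa/3},\quad R=\lceil L^{1-\kappa/4}\rceil,\quad k=\lceil L^{1-\kappa/5}\rceil,\quad D_1=\lceil C\log L\rceil .$$
At a location, let $\mathcal Y=\{y:D\le D_1,\ p_0(y)\ge e^{-H'}\}$. The $T$ summands of $-\log p_0(y)$ have bounded exponential moments of order $1/2$. If the entropy condition holds there, Chernoff's bound gives $P(y\notin\mathcal Y)\le L^{-c}$.

Call $y\in\mathcal Y$ *isolated* if no other $y'\in\mathcal Y$ has $|S(y)-S(y')|\le\rho$. The mass of the points of $\mathcal Y$ that are not isolated is at most
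$$e^{H'}\sum_{y\ne y'}p_0(y)p_0(y')\,1\{|S(y)-S(y')|\le\rho\}.$$
For each pair, choose $t$ with $y_t\ne y_t'$, bound the two Poisson factors at time $t$ by $C^{y_t+y_t'}/(y_t!\,y'_t!)$, and integrate over $x_t$. The mean of the display over the covariates is then at most $CTe^{H'}\rho^d\le L^{-c}$.

For $D\le D_1$ we have $|s|\le A:=C\delta D_1$. For each such $D$, regard $s$ on the isolated points as a function of $S$. It is $(2A/\rho)$-Lipschitz, so it extends to $[-BD_1,BD_1]^d$ with the same bound and Lipschitz constant. By (F5), a polynomial $F_D$ of degree $R$ approximates the extension within $CAD_1/(\rho R)\le AL^{-c}$.

The polynomial $F_D$ is bounded by $2A$ on the cube. Its derivatives at zero are thus at most $2AC^RR!\le\delta e^k$. Put $F_D=0$ for $D>D_1$. Averaged over the covariates on the event that the entropy condition holds, $E(s-F)^2$ is at most $\delta^2L^{-c}$.

At the $o_P(N)$ other locations, take $F=0$. Since $C^k=N^{o(1)}$, the averaged sum of the bounds (3) is at most $o(1)N\delta^2+N^{1+o(1)}\delta^3$. This tends to zero for $\delta=A_NN^{-1/2}$ if $A_N\to\infty$ slowly enough. ∎

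### B.4 Proof of Corollary 1

Part (a) follows directly from Theorem 1.

For (b), let $\varphi^\top e=e_t-e_{t-1}$. Let $u\in\mathbb R^T$ have entries $u_t=1/\bar\mu_t$ and $u_{t-1}=-1/\bar\mu_{t-1}$, and zeros elsewhere. Choose $e^0$ with $W_ie^0=u-u_1\mathbf 1$. With $v_i=W_ie-\bar e\mathbf 1$, the identity $\Omega_i\mathbf 1=0$ gives $e^\top\mathcal Ie^0=\sum_iv_i^\top\Omega_iu$.

Now $\sum_iv_i^\top\Sigma_iu=\varphi^\top e+O(|e_\alpha|)$. Also $|v_i^\top(\Sigma_i-\Omega_i)u|\le C\|e\|_*/N$ always. This bound improves by a factor $T^{-1/2}$ when $X_i^\top X_i\succeq cTI$, which fails with probability at most $Ce^{-cT}$. Therefore, uniformly in $e$ and $t$,
$$|e^\top\mathcal Ie^0-\varphi^\top e|=O_P\{(NT)^{-1/2}\}(e^\top\mathcal Ie)^{1/2}.$$
So $e^0$ and $\mathcal I^{-1}\varphi$ are within $O_P\{(NT)^{-1/2}\}$ in the norm defined by $\mathcal I$. Since $\varphi^\top e^0=\sigma_t^2\asymp1/N$, we get $\varphi^\top\mathcal I^{-1}\varphi=\{1+o_P(1)\}\sigma_t^2$.

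Moreover, $\hat\sigma_t/\sigma_t\to1$ in probability uniformly in $t$. The normal limit now follows from Theorem 3(a). The Berry–Esseen bound in its proof and a union bound over $t$ give $\max_t|\hat\xi_t-\xi_t|/\hat\sigma_t\le2\sqrt{\log T}$ with probability tending to one. This proves the recovery statement. ∎
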